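# On the Second-Order Term in the VC-Dimension of Multiple-Instance Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiple-instance learning a halfspace labels a bag of points positive when it contains one of them. We show that the VC-dimension of bags of size $r$ for $d$-dimensional halfspaces is
$$\lfloor d/2\rfloor\log r+d\log\log r+O(d+\log\log r)$$
for all $d,r\ge2$, with an absolute constant in the error term. The lower bound improves the bound $\lfloor d/2\rfloor(\lfloor\log r\rfloor+1)$ of Diochnos, Sloan and Turán. For $d\ge\log\log r$ the formula determines the VC-dimension up to an additive $O(d)$. It remains valid when the instances are restricted to any sufficiently large point set in general position.

## 1 Introduction

In the multiple-instance model of Dietterich *et al.* [3], examples are bags of instances, and the learner is only told whether a bag contains a positive instance. When the distribution of bags is arbitrary, the sample size needed for learning is governed by the VC-dimension of the induced class on bags. We write $V(d,r)$ for this quantity in the case of halfspaces in $\mathbf R^d$ and bags of size $r$.

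The general upper bound of Sabato and Tishby [11, 12] gives $V(d,r)=O(d\log r)$. Diochnos, Sloan and Turán [4] used cyclic polytopes to prove
$$V(d,r)\ge\lfloor d/2\rfloor(\lfloor\log r\rfloor+1),$$
and extended this to all sufficiently large point sets in general position. A lower bound of the same order was obtained independently in [12].

By polarity, shattered bags correspond to independent families of convex polyhedra with at most $r$ facets, that is, families in which every membership pattern occurs. For polygons the leading term $\log r$ goes back to Rényi, Rényi and Surányi [10] and Grünbaum [6]; see also Carroll *et al.* [2]. Aronov *et al.* [1], recovering an unpublished result of Aronov, Bern and Eppstein, showed that for fixed $d$ an arrangement of $s$ such polyhedra has $O(s^dr^{\lfloor d/2\rfloor})$ faces. This implies that the leading term of [4] is correct, and that at most $d\log\log r+O_d(1)$ can be added to it. Their bound on the number of faces is tight. However, this gives no lower bound for shattering, since many faces may have the same membership pattern.

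We show that essentially all of the remaining $d\log\log r$ can be gained. For every $d\ge2$, and every $r$ above an absolute constant,
$$\Big(d-\frac32\Big)\log\log r-20d\ \le\ V(d,r)-\Big\lfloor\frac d2\Big\rfloor\log r\ \le\ d\log\log r+10d.$$
The lower bound (Theorem 2) is the main result. The upper bound (Theorem 1) follows the counting idea of [1], and only its explicit dependence on $d$ is new. We also prove the lower bound over every sufficiently large point set in general position, losing one more $\log\log r$ when $d$ is odd (Theorem 6). For that version the coefficient of $\log\log r$ cannot be raised by more than 1 (Theorem 7).

The construction of [4] splits the bags into $\lfloor d/2\rfloor$ groups and labels each group separately. We instead write each set of positive bags as a union of $d$ overlapping sets, each a prefix of a random word. The length of a prefix carries about $\log\log r$ bits and requires no extra instances. Related covering problems were studied by Lipski [8], for words containing all subsets as substrings, and by Ellis and Sudakov [5], for generating all subsets by unions.

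The final section describes the gap that remains for fixed $d$.

## 2 Preliminaries

Logarithms are to base 2 unless written $\ln$. Throughout, $d\ge2$ and $m=\lfloor d/2\rfloor$, so $2m\le d\le3m$.

A halfspace is a set $\{x\in\mathbf R^d:w\cdot x\ge t\}$. An $r$-bag is a multiset of $r$ points, and it is positive for a halfspace if the two intersect. Bags $B_1,\dots,B_s$ are *shattered* if for each $S\subseteq[s]$ some halfspace makes exactly the bags $B_i$, $i\in S$, positive. Thus $V(d,r)$ is the largest number of shattered $r$-bags. We write $V_A(r)$ for the same maximum when all instances must lie in $A\subseteq\mathbf R^d$. A nonempty bag can be enlarged by repeating an instance, so for lower bounds it suffices to construct bags of size at most $r$. A set is in *general position* if any $d+1$ of its points are affinely independent.

Besides Hoeffding's inequality and Ramsey's theorem, we use the following two results.

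*Upper bound theorem* (see [9]). A $d$-dimensional polytope with at most $n$ facets has at most $2\binom nm$ vertices.

*Suen's inequality* (in the form of Janson [7]). Let $(E_a)$ be finitely many events, and let $\sim$ be a graph on their indices such that any two disjoint subfamilies with no edge between them are independent. Put
$$\mu=\sum_a\Pr(E_a),\qquad \Delta=\sum_a\sum_{b\sim a}\Pr(E_a\cap E_b),\qquad \delta=\max_a\sum_{b\sim a}\Pr(E_b).$$
Then the probability that none of the events occurs is at most $\exp(-\mu+\Delta e^{2\delta})$.

## 3 The VC-dimension of $r$-bags up to second order

We begin with the upper bound, then give the construction, and finally transfer it to point sets in general position. The constants have not been optimized.

### 3.1 An upper bound for all dimensions

**Theorem 1.** *For all $d,r\ge2$,*
$$V(d,r)\le m\log r+d\log\log r+10d.$$

*Proof.* Let $B_1,\dots,B_s$ be shattered. We may assume that $s>d$ and that $B_s$ contains the origin. For $S\subseteq[s-1]$, a halfspace realizing $S$ misses the origin, so it has the form $\{x:x\cdot y_S\ge1\}$. After scaling $y_S$ up slightly, no instance lies on its boundary.

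Put $P_i=\{y:x\cdot y\le1\text{ for all }x\in B_i\}$. Choose an additional set $B_0$ of $d+1$ points such that $P_0$ is a simplex with every $y_S$ in its interior. These properties survive a small perturbation, so we may assume that the instances of $B_0,\dots,B_{s-1}$ are distinct, nonzero and in general position. Then no $d+1$ of the hyperplanes $h_x=\{y:x\cdot y=1\}$ defined by these instances have a common point.

Each open cell of the arrangement of these hyperplanes determines a labeling of $B_1,\dots,B_{s-1}$. Consider the cells inside $P_0$ with labeling $S$, and let $v_S$ be a vertex of the convex hull of their closures. It is a vertex of the arrangement, so it lies on exactly $d$ hyperplanes and touches $2^d$ cells. Hence the map $S\mapsto v_S$ is at most $2^d$-to-one.

Let $I$ be the set of $i\in[s-1]$ such that $v_S\in h_x$ for some $x\in B_i$. We claim that $v_S\in P_i$ for each $i\in I$. Otherwise $B_i$ is positive throughout a neighborhood of $v_S$, and crossing $h_x$ there changes no label. Thus two cells at $v_S$, adjacent across $h_x$, both lie in $P_0$ and have labeling $S$. The union of their closures contains a segment with midpoint $v_S$, on the line where the other $d-1$ hyperplanes meet. This contradicts the choice of $v_S$.

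So $v_S$ is a vertex of $P_0\cap\bigcap_{i\in I}P_i$, where $|I|\le d$. There are at most $(es/d)^d$ choices of $I$, and each of these polytopes has at most $dr+d+1\le6mr$ facets. The upper bound theorem gives
$$2^{s-1}\le2^d\,(es/d)^d\cdot2(6er)^m,$$
and therefore
$$s\le m\log r+d\log(s/d)+5.5d.\tag{1}$$
Using $\log u\le(u+1)/2$ in (1), we get $s/d\le\log r+12\le13\log r$. Substituting this back into (1) proves the theorem. □

### 3.2 Lower bound from random words

**Theorem 2.** *There is an absolute constant $r_0$ such that for all $d\ge2$ and $r\ge r_0$,*
$$V(d,r)\ge m\log r+\Big(d-\frac32\Big)\log\log r-20d.$$

Most of the proof is combinatorial. In the next two lemmas $s$ exceeds a sufficiently large absolute constant, and
$$2\le d\le s^{1/4},\qquad \alpha_1,\dots,\alpha_d\ge\frac1{2d},\qquad \sum_j\alpha_j=1.\tag{2}$$
For $K\subseteq[d]$ we write $\alpha_K=\sum_{j\in K}\alpha_j$, and similarly for other vectors. A set $S\subseteq[s]$ is *balanced* if $s/4\le|S|\le3s/4$. An *exponential vector* is a random vector $X\in\mathbf R^s$ with independent coordinates satisfying $\Pr(X_i>t)=2^{-t}$ for $t\ge0$.

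The first lemma estimates the chance that $d$ exponential vectors produce a given set. Part (c) will show that trials sharing some of their vectors are almost independent.

**Lemma 3.** *Let $X^1,\dots,X^d$ be independent exponential vectors and let $S$ be balanced. There is an event $E$, determined by these vectors, with the following properties.*

*(a) If $E$ occurs, then $S=\bigcup_j\{i:X^j_i<t_j\}$ for some numbers $t_j\le2\alpha_j$.*

*(b) $\displaystyle\Pr(E)\ge\frac{2^{-s}}{4\sqrt s}\Big(\frac s{600d}\Big)^d$.*

*(c) Let $\emptyset\ne K\subsetneq[d]$. Given any values of the vectors $X^j$, $j\notin K$, the probability of $E$ is at most $2^{-\alpha_Ks-s/(100d)}$.*

*Proof.* Let $k=|S|$ and $z=s-k$. Define
$$t_j=\min_{i\notin S}X^j_i,\qquad \tau=\sum_jt_j,\qquad U_K=\{i\in S:X^j_i\ge t_j\text{ for all }j\notin K\}.$$
The $t_j$ are independent with density $(z\ln2)2^{-zt}$, and they are independent of the coordinates indexed by $S$. The set $U_K$ depends only on the vectors $X^j$ with $j\notin K$. Let $D\subseteq\mathbf R^d$ be the region defined by
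$$|t_j-\alpha_j|\le\alpha_j/100\quad(j\in[d]),\qquad|\tau-1|\le s^{-1/2}.$$
The event $E$ is the conjunction of three conditions:

(i) $t=(t_1,\dots,t_d)\in D$;

(ii) for every $i\in S$ there is a $j$ with $X^j_i<t_j$;

(iii) $|U_K|\ge k(2^{t_K}-1)-s^{2/3}$ whenever $\emptyset\ne K\subsetneq[d]$.

Part (a) follows from (i), (ii) and the definition of $t_j$.

For (b), condition on $t\in D$. Then (ii) has probability $(1-2^{-\tau})^k$. Given (ii) as well, the elements of $S$ belong to $U_K$ independently, each with probability
$$\frac{2^{-(\tau-t_K)}(1-2^{-t_K})}{1-2^{-\tau}}=\frac{2^{t_K}-1}{2^\tau-1}.$$
This differs from $2^{t_K}-1$ by at most $|2-2^\tau|\le2s^{-1/2}$. By Hoeffding's inequality, (iii) then fails with probability at most $2^d\exp(-s^{1/3}/2)\le1/2$. Consequently
$$\Pr(E)\ge\frac12(z\ln2)^d\int_D\phi(\tau-1)\,dt,\qquad\text{where }\ \phi(u)=2^{-z(1+u)}(1-2^{-1-u})^k.\tag{3}$$

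For $|u|\le s^{-1/2}$, the inequality $2^u+2^{-u}\le2+u^2/2$ gives
$$\phi(u)\phi(-u)=4^{-s}\big(5-2(2^u+2^{-u})\big)^k\ge4^{-s}(1-1/s)^s\ge4^{-s-1}.$$
The region $D$ is symmetric about $(\alpha_1,\dots,\alpha_d)$. By the inequality of arithmetic and geometric means, the integrand in (3) therefore has average at least $2^{-s-1}$.

The box $|t_j-\alpha_j|\le\alpha_j/100$ has volume at least $(100d)^{-d}$. For a uniform point of this box, $\tau-1$ has a symmetric log-concave density supported in $[-1,1]$. So $D$ occupies at least an $s^{-1/2}$ fraction of the box. Since $z\ln2\ge s/6$, part (b) follows from (3).

For (c), put $\gamma=\min(\alpha_K,1-\alpha_K)\ge1/(2d)$ and $\theta=t_K$. If $t\in D$, then summing the constraints over $K$ or over its complement gives
$$|\theta-\alpha_K|\le\gamma/100+s^{-1/2}\le\gamma/50,\qquad\text{and hence}\quad\min(\theta,1-\theta)\ge\gamma/2.\tag{4}$$
Fix the vectors $X^j$, $j\notin K$, and with them the set $U_K$. The joint density of $(t_j)_{j\in K}$ is at most $s^d2^{-z\theta}$, and (i) confines these variables to a set of volume at most 1. Given their values, (ii) has probability $(1-2^{-\theta})^{|U_K|}$. We need only integrate over values that satisfy (i) and the inequality in (iii) for this $K$. For such values $1-2^{-\theta}\ge\theta/2\ge1/(8d)$. Thus the conditional probability of $E$ is at most
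$$s^d(8d)^{s^{2/3}}\max_\theta2^{-z\theta-kg(\theta)},\tag{5}$$
where $\theta$ ranges over the values allowed by (4), and
$$g(\theta)=-(2^\theta-1)\log(1-2^{-\theta})=\frac1{\ln2}\Big(1-\sum_{n\ge1}\frac{2^{-n\theta}}{n(n+1)}\Big).$$

The series shows that $g$ is concave on $[0,1]$. Moreover $g(0)=0$, $g(1)=1$ and $g(1/2)>0.7$. Hence $g(\theta)-\theta\ge0.4\min(\theta,1-\theta)$. By (4) and $k\ge s/4$,
$$z\theta+kg(\theta)=s\theta+k\big(g(\theta)-\theta\big)\ge\alpha_Ks-\frac{\gamma s}{50}+\frac{\gamma s}{20}\ge\alpha_Ks+\frac{3s}{200d}.$$
The logarithm of the factor in front of the maximum in (5) is $O(s^{2/3}\log s)$. This is less than $s/(200d)$, because $s/d\ge s^{3/4}$. Part (c) follows. □

A *word* is a finite sequence of letters from $[s]$. Words and their prefixes may be empty, and lists may have repeated members.

**Lemma 4.** *Assume (2) and let $Q=8s^{3/2}\,2^s(600d/s)^d$. There are lists of words $W_1,\dots,W_d$ with the following properties.*

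*(a) The list $W_j$ has at most $4Q^{\alpha_j}$ words, and each letter occurs in it at most $6\alpha_jQ^{\alpha_j}$ times in total.*

*(b) For every $S\subseteq[s]$ one can choose a prefix of one word from each list so that $S$ is the set of letters occurring in these $d$ prefixes.*

*Proof.* For large $s$ we have $2^{0.9s}\le Q\le2^s$. The first inequality holds because $d\log s=o(s)$. The second is clear for $d=2$, and for $d\ge3$ it follows from $(600d/s)^d\le(600s^{-3/4})^3$.

Let $q_j=\lceil Q^{\alpha_j}\rceil\le2Q^{\alpha_j}$. For each $j$ draw $q_j$ exponential vectors, all independently. Each vector $X$ drawn for $j$ contributes one word to $W_j$, consisting of the letters $i$ with $X_i<2\alpha_j$ in increasing order of $X_i$.

Fix a balanced set $S$. An index $a\in[q_1]\times\dots\times[q_d]$ selects one vector for each $j$. Let $E_a$ be the event of Lemma 3 for these vectors. If any $E_a$ occurs, then $S$ has the required representation by Lemma 3(a). Write $a\sim b$ if $a\ne b$ and the two indices agree in some coordinate. This graph satisfies the hypothesis of Suen's inequality, and Lemma 3(b) gives $\mu\ge2s$.

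Group the neighbors $b$ of $a$ by the set $K$ of coordinates in which they differ from $a$. The vectors of $b$ in these coordinates are independent of all vectors of $a$. So Lemma 3(c) gives
$$\sum_{b\sim a}\Pr(E_b\mid E_a)\le\sum_{\emptyset\ne K\subsetneq[d]}\Big(\prod_{j\in K}q_j\Big)2^{-\alpha_Ks-s/(100d)}\le4^d\,2^{-s/(100d)}\le\frac14.$$
The same bound holds for $\sum_{b\sim a}\Pr(E_b)$. Thus $\Delta\le\mu/4$ and $\delta\le1/4$, and $S$ has no representation with probability at most
$$e^{-\mu/2}\le e^{-s}.\tag{6}$$
Hence all balanced sets are represented with probability at least $1-(2/e)^s$.

A given letter occurs in each word of $W_j$ independently, with probability $1-2^{-2\alpha_j}<1.4\alpha_j$. By Hoeffding's inequality, it occurs more than $2\alpha_jq_j$ times with probability at most $\exp(-\alpha_j^2q_j/2)$. Since $q_j\ge2^{0.45s^{3/4}}$, the sum of these probabilities over all letters and lists tends to 0. We can therefore fix an outcome in which every balanced set is represented and no letter occurs more than $2\alpha_jq_j$ times in $W_j$.

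It remains to handle the unbalanced sets. Suppose that $|S|<s/4$. Give cost $\log4$ to each element of $S$ and cost $\log(4/3)$ to each other element of $[s]$. The total cost is below $0.82s$. Cutting greedily, we can split $[s]$ into consecutive, possibly empty, intervals $I_1,\dots,I_d$ such that $I_j$ has cost at most $0.82\alpha_js+2$. A random subset of $I_j$ that contains each element independently with probability $1/4$ then equals $S\cap I_j$ with probability at least $2^{-0.82\alpha_js-2}$. There are at most $s^2$ intervals. So as $S$ varies, at most $4s^22^{0.82\alpha_js}$ sets arise as $S\cap I_j$. Exchanging the two costs, and using probability $3/4$, gives the same bound for $|S|>3s/4$.

For each set that arises as $S\cap I_j$, add to $W_j$ a word listing its elements. The number of added words is at most $8s^22^{0.82\alpha_js}$. This is at most $\alpha_jq_j$, because $q_j\ge2^{0.9\alpha_js}$ and $\alpha_js\ge s^{3/4}/2$. Now (b) holds for all $S$. The list $W_j$ has at most $2q_j$ words and each letter occurs in it at most $3\alpha_jq_j$ times, which gives (a). □

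Next we group the words into pairs, with one triple when $d$ is odd. Put $d_1=\dots=d_{m-1}=2$ and $d_m=d-2(m-1)\in\{2,3\}$. A *$d$-system* over $[s]$ consists of finite lists $L_1,\dots,L_m$, where each member of $L_h$ is a $d_h$-tuple of words. It is *complete* if for every $S\subseteq[s]$ one can choose a tuple from each list, and a prefix of each of the resulting $d$ words, so that $S$ is the set of letters in these prefixes. Its *load* is the largest number of occurrences of a single letter, counted over all tuples of all lists.

**Lemma 5.** *There is an absolute constant $r_0$ such that for all $d\ge2$ and $r\ge r_0$ there is a complete $d$-system of load at most $r$ over an alphabet of size at least $m\log r+(d-\frac32)\log\log r-20d$.*

*Proof.* Write $\lambda=\log r$. First suppose that $d\le\lambda^{1/5}$, and set
$$s=\Big\lfloor m\lambda+\Big(d-\frac32\Big)\log\lambda-18d\Big\rfloor.\tag{7}$$
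For large $r$ we have $m\lambda/2\le s\le2m\lambda$. In particular $d\lambda/6\le s\le d\lambda$ and $d\le s^{1/4}$.

Partition $[d]$ into sets $G_1,\dots,G_m$ with $|G_h|=d_h$, and put $\alpha_j=1/(md_h)$ for $j\in G_h$. Then (2) holds. Take the lists of Lemma 4 and let $L_h=\prod_{j\in G_h}W_j$. This system is complete, and its load is at most
$$\sum_{h=1}^m\sum_{j\in G_h}6\alpha_jQ^{\alpha_j}\prod_{j'\in G_h\setminus\{j\}}4Q^{\alpha_{j'}}\le96\,Q^{1/m}.$$
This is at most $r$, since
$$\begin{aligned}m\log96+\log Q&\le3.3d+3+\tfrac32\log(d\lambda)+s+d\log(3600/\lambda)\\&\le s-(d-\tfrac32)\log\lambda+18d\ \le\ m\lambda.\end{aligned}$$

Now suppose that $d>\lambda^{1/5}$. Let $b$ be the largest even integer not exceeding $\lambda^{1/5}/2$. Write $d$ as a sum of $n\le d/b$ parts, the last lying in $[b,2b)$ and the others equal to $b$. Apply the first case to each part, using disjoint alphabets. Together the resulting lists form a complete $d$-system of load at most $r$. By (7), its alphabet has size at least
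$$m\lambda+d\log\lambda-18d-n\big(\tfrac32\log\lambda+1\big)\ge m\lambda+d\log\lambda-19d,$$
because $\frac32\log\lambda+1\le b$ for large $r$. □

To turn a system into bags we realize each list in its own coordinate subspace. Direct sums of this kind also appear in [12] and, in dual form, in [1].

*Proof of Theorem 2.* Take the system of Lemma 5, with alphabet $[s]$, and write $\mathbf R^d=\mathbf R^{d_1}\oplus\dots\oplus\mathbf R^{d_m}$.

Fix $h$. Since $d_h\ge2$, we can assign distinct unit vectors $v_c\in\mathbf R^{d_h}$ to the members $c$ of $L_h$. For each $c$ choose linearly independent vectors $a_{c,1},\dots,a_{c,d_h}\in\mathbf R^{d_h}$ with $a_{c,j}\cdot v_c=1$. Take them so close to $v_c$ that $a_{c,j}\cdot v_{c'}<1$ for every $c'\ne c$. For a small $\eta>0$, represent the $\ell$-th position of the $j$-th word of $c$ by the point
$$x_{c,j,\ell}=\frac{a_{c,j}}{1+\ell\eta}.$$

Given $c$ and prefix lengths $\ell_1,\dots,\ell_{d_h}$, let $y\in\mathbf R^{d_h}$ solve the equations $a_{c,j}\cdot y=1+\ell_j\eta$. Then $x_{c,j,\ell}\cdot y\ge1$ exactly when $\ell\le\ell_j$. As $\eta\to0$ we have $y\to v_c$, so for $c'\ne c$ the product $x_{c',j,\ell}\cdot y$ tends to $a_{c',j}\cdot v_c<1$. There are finitely many choices of tuples and prefixes, so a single small $\eta$ makes all the latter products less than 1.

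Let $B_i$ consist of the points, in all $m$ subspaces, that represent occurrences of the letter $i$. It is nonempty by completeness and has at most $r$ points. Given $S\subseteq[s]$, choose tuples and prefixes representing $S$, and let $y_1,\dots,y_m$ be the corresponding vectors. The halfspace $\{x:x\cdot(y_1,\dots,y_m)\ge1\}$ contains exactly the instances that represent positions in these prefixes. Hence $B_i$ is positive if and only if $i\in S$. □

Theorems 1 and 2 give the formula in the abstract for $r\ge r_0$. For $2\le r<r_0$ both sides of the formula are $O(d)$.

### 3.3 Point sets in general position

A pair of prefixes can be viewed as one interval, growing in both directions from a fixed center. This lets us carry out the construction over any large point set. The Ramsey argument in the next proof is the standard one, used for the same purpose in [4, Lemma 3].

**Theorem 6.** *For all $d\ge2$ and $r\ge r_0$ there is a number $n_0(d,r)$ such that every set $A\subseteq\mathbf R^d$ of at least $n_0(d,r)$ points in general position satisfies*
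$$V_A(r)\ge m\log r+\Big(2m-\frac32\Big)\log\log r-20d.$$

*Proof.* Take the complete $2m$-system of Lemma 5, with alphabet $[s]$. For each pair of words in it, write the first word backwards and then the second word forwards. Concatenate the results into a single word $\omega$, and let $N$ be its length. Each letter occurs at most $r$ times in $\omega$. Every $S\subseteq[s]$ is the set of letters in a union of at most $m$ intervals of positions.

For $x\in\mathbf R^d$ write $\hat x=(1,x)$. Order $A$ arbitrarily, and color each increasing $(d+1)$-tuple $(x_0,\dots,x_d)$ by the sign of $\det(\hat x_0,\dots,\hat x_d)$, which is nonzero. If $A$ is large enough, Ramsey's theorem gives a subsequence $a_1,\dots,a_n$, with $n=(d+1)N+d$, on which this sign has a constant value $\sigma$. Represent position $\ell$ of $\omega$ by $a_{(d+1)\ell}$, and call the other points of the subsequence *spare*. Let $B_i$ consist of the points representing the letter $i$.

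Consider a union $T$ of at most $m$ intervals of positions. Membership in $T$ changes between consecutive positions at most $2m\le d$ times. Select one spare point in each gap where it changes. Then select spare points after the last position until there are $d$ selected points $a_{i_1},\dots,a_{i_d}$, where $i_1<\dots<i_d$. At an unselected point $a_i$, the affine function
$$f(x)=\det(\hat x,\hat a_{i_1},\dots,\hat a_{i_d})$$
has sign $\sigma(-1)^{|\{j:\,i_j<i\}|}$. So one of the halfspaces $\{f\ge0\}$ and $\{f\le0\}$ contains exactly the instances representing $T$. The bags are therefore shattered. □

Since $2m-\frac32\ge d-\frac52$, the formula in the abstract also holds for $V_A(r)$. The moment curve $\{(t,t^2,\dots,t^d):t\in\mathbf R\}$, whose points are in general position, shows that Theorem 6 is within $\log\log r+O(d)$ of the best possible.

**Theorem 7.** *If $d,r\ge2$ and $A$ lies on the moment curve in $\mathbf R^d$, then*
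$$V_A(r)\le m\log r+\Big(2m-\frac12\Big)\log\log r+10d.$$

*Proof.* Let $s$ bags over $A$ be shattered. We may assume that $s\ge2d$. List their $rs$ instances in order along the curve, breaking ties arbitrarily. After its threshold is lowered slightly, a halfspace labels the instances by the sign of a polynomial of degree at most $d$ that vanishes at none of them. So the labels change at most $d$ times along the list.

Fix two bags, including those that own the first and the last instance. Consider the sets $S$ of $k=\lfloor s/2\rfloor-1$ bags that avoid these two. Their number is $\binom{s-2}k\ge2^s/(8\sqrt s)$. For a halfspace realizing such a set, the positive instances form at most $m$ maximal runs. Read the runs from left to right, and let $k_j$ be the number of bags first met in the $j$-th run, with $k_j=0$ if there is no such run.

We have $k_1+\dots+k_m=k$. The set $S$ can be recovered from these numbers and the starting positions of the runs: scan from the $j$-th starting position until $k_j$ new bags have appeared. It follows that
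$$\frac{2^s}{8\sqrt s}\le\Big(\frac{ers}m\Big)^m\binom{k+m-1}{m-1}\le\Big(\frac{ers}m\Big)^m\binom s{m-1}\le\Big(\frac{ers}m\Big)^m\frac{2m}s\Big(\frac{es}m\Big)^m.$$
Thus $2^s\le16\sqrt m\,e^{2m}r^m(s/m)^{2m-1/2}$. The proof of Theorem 1 gives $s/m\le39\log r$, and taking logarithms completes the proof. □

## 4 Further remarks and open problems

The same estimates hold for the largest independent family of open convex polyhedra in $\mathbf R^d$ with at most $r$ facets each. Indeed, the bags in the proof of Theorem 2 give the independent polyhedra $\{y:x\cdot y<1\text{ for all }x\in B_i\}$. Conversely, an independent family has a common point. Moving this point to the origin puts the polyhedra in the above form and yields shattered bags.

For fixed $d$ we have not determined the exact coefficient of $\log\log r$. Our bounds place it between $d-\frac32$ and $d$. Of this difference, $\frac12$ comes from the factor $\sqrt s$ in Lemma 3(b), which reflects the concentration of the size of a random subset. The remaining $1$ comes from the union bound over all sets after (6).

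When $d\le3$ the second loss can almost be avoided. Replace $Q$ by $Q\cdot3\ln s/s$ in the proof of Lemma 4. The failure probability in (6) becomes $s^{-3}$, so by Markov's inequality there is a suitable outcome that misses at most $2^{s+1}/s^3$ sets. The system has only one list, so each missed set can be given a tuple of its own. The load is then $O(2^ss^{1/2-d}\log s)$, and hence
$$V(d,r)\ge\log r+\Big(d-\frac12-o(1)\Big)\log\log r\qquad(d=2,3).$$
Together with Theorem 7, this shows that in $\mathbf R^3$ the moment curve falls short of the maximum by at least $(1-o(1))\log\log r$. Is the coefficient equal to $d-\frac12$ in every fixed dimension?

Two further questions remain. The construction is probabilistic and $r_0$ is large, so an explicit family of bags with a gain of $(1-o(1))d\log\log r$, as $d$ and $r$ grow, would be of interest. Also, when $d$ is much larger than $\log\log r$, the only undetermined term is linear in $d$, and we do not know its coefficient.
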